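\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STR}{\mathrm{STR}}
\newcommand{\FSD}{\succeq_{\mathrm{FSD}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}

\title{\bf The Power of Switching Sides: A Short Proof That Two Recruits
on the Smaller Side Suffice under Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a double auction with $m$ buyers, whose values are drawn from $F_B$, and
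$n$ sellers, whose costs are drawn from $F_S$, all independently. Cai, Gupta,
Jiang, Liaw, Mehta, Velegkas, Wang, and Zhao recently proved that if $m\ge n$ and
$F_B$ first-order stochastically dominates $F_S$, then Seller Trade Reduction
($\STR$) with two additional sellers has expected gains from trade at least the
first best ($\OPT$) of the original market. We give a short proof of their
theorem, under the same hypotheses, by showing that
\[
  \STR(m,n+2)\;\ge\;\frac{m}{m+1}\,\OPT(m+1,n+1)\;\ge\;\OPT(m,n).
\]
The first inequality needs only dominance, and comes from turning one buyer into
a seller. The second needs only $m\ge n$, and comes from deleting one buyer and
one seller. Each is the average of an inequality that holds at every profile and
can be read off from a market-clearing price.
\end{abstract}

\section{Introduction}\label{sec:intro}

A market that brings together privately informed buyers and sellers cannot, in
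general, realize all of the available gains from trade (GFT). Myerson and
Satterthwaite~\cite{MS83} showed that incentive compatibility, voluntary
participation, and budget balance already rule this out for one buyer and one
seller. One response, modeled on the theorem of Bulow and Klemperer~\cite{BK96}
for auctions, is to fix a simple mechanism that ignores the priors and ask how
many more participants it needs to make up for its inefficiency.

Babaioff, Goldner, and Gonczarowski~\cite{BGG20} brought this question to double
auctions with $m$ i.i.d.\ buyers and $n$ i.i.d.\ sellers. They used variants of
McAfee's mechanism~\cite{McAfee92}, among them \emph{Seller Trade Reduction}
($\STR$). This mechanism carries out the efficient trades, except that it cancels
the least valuable one unless some unmatched seller could also have served that
trade's buyer. They showed that one recruit is enough when values and costs have
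the same distribution. When the value distribution $F_B$ only dominates the cost
distribution $F_S$, written $F_B\FSD F_S$, their bounds grow with the market. For
that setting, Cai, Liaw, Mehta, and Zhao~\cite{CLMZ24} showed that a large constant
number of recruits on each side is enough.

The sharp answer was found by Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, Wang, and
Zhao~\cite{CGJ26}: under dominance, two recruits on the smaller side suffice, and
one does not, even for $m=n=1$. Their proof of sufficiency is an exact computation
with binomial probabilities and order statistics. The purpose of this paper is to
replace that computation with two averaging arguments.

\subsection{Our Results}\label{subsec:results}

Write $\STR(m,n)$ and $\OPT(m,n)$ for the expected GFT of $\STR$ and of the
efficient allocation when $m$ buyers are drawn from $F_B$ and $n$ sellers from
$F_S$, all independently. We give a new proof of the following theorem.

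\begin{theorem}[{Two Sellers Suffice~\cite[Theorem~1.1]{CGJ26}}]\label{thm:main}
If $m\ge n\ge 1$ and $F_B,F_S$ are distributions on $\R$ with $F_B\FSD F_S$, then
\[
  \STR(m,n+2)\ge\OPT(m,n).
\]
\end{theorem}

The distributions may have atoms and unbounded support. The statement
in~\cite{CGJ26} also assumes $\OPT(m,n)<\infty$; our proof does not use this, and
all inequalities between expectations hold in $[0,\infty]$.

We obtain Theorem~\ref{thm:main} by placing a third market between the two being
compared. This separates the two hypotheses.

\begin{theorem}[An Intermediate Benchmark]\label{thm:middle}
Let $m,n\ge1$, and let $F_B,F_S$ be distributions on $\R$.
\begin{enumerate}[label=(\alph*),topsep=3pt,itemsep=3pt]
\item If $F_B\FSD F_S$, then
      $\displaystyle \STR(m,n+2)\ge\frac{m}{m+1}\,\OPT(m+1,n+1)$.
\item If $m\ge n$, then
      $\displaystyle \frac{m}{m+1}\,\OPT(m+1,n+1)\ge\OPT(m,n)$.
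\end{enumerate}
\end{theorem}

Part~(a) applies even when the sellers are the larger side. Both parts hold with
equality when $m=n$, every value is $1$, and every cost is $0$. We do not reprove
the lower bounds of~\cite{CGJ26} or their extension to the weaker condition of
$r$-dominance.

\subsection{Proof Overview}\label{subsec:overview}

Draw a market with $m+1$ buyers and $n+1$ sellers, and fix its efficient matching
and a price $p$ that clears it. Both markets in Theorem~\ref{thm:main} are small
modifications of this one.

\paragraph{Turning a buyer into a seller.}
$\STR$ does at least as well as any set of trades that can take place at price $p$
while leaving a \emph{spare} seller, who is also willing to sell at $p$. Pick a
buyer and turn her into a seller with the same quantile. This gives the $(m,n+2)$
market, and by dominance her new cost is at most her old value. If she was
unmatched, her value was at most $p$, so she is now a spare seller. If she was
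matched, her former partner is a spare seller. Either way, $\STR$ loses at most her
own trade. On average over the buyers, that is a $1/(m+1)$ fraction of the GFT.

\paragraph{Deleting a buyer and a seller.}
Removing a random buyer and a random seller gives the $(m,n)$ market. The GFT of
the remaining traders is at most their total surplus at price $p$. On average, the
deletion removes a $1/(m+1)$ fraction of the buyers' surplus and a $1/(n+1)$
fraction of the sellers' surplus. When $m\ge n$, it therefore costs at least a
$1/(m+1)$ fraction of the GFT.

\medskip
Table~\ref{tab:comparison} compares this with the original proof, which occupies
Section~3 and Appendix~A of~\cite{CGJ26}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Original proof~\cite{CGJ26}} & \textbf{This work}\\
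\midrule
Decomposition & An integral over thresholds for each rank & One clearing price\\
Gain versus loss & Binomial identities and a truncated moment of a Beta variable
  & An average over who is removed\\
Use of $F_B\FSD F_S$ & A tail bound in quantile space & New cost $\le$ old value\\
Use of $m\ge n$ & A likelihood-ratio comparison of Beta densities
  & $\frac{n}{n+1}\le\frac{m}{m+1}$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\subsection{Related Work}\label{subsec:related}

\paragraph{Competition complexity in two-sided markets.}
The closest work is~\cite{CGJ26}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know of. That proof starts from the observation that
$\STR$ executes the $i$-th trade exactly when the $i$-th highest value is at least
the $(i+1)$-th lowest cost. Our Lemma~\ref{lem:spare} is one direction of this
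observation, stated in terms of a price and proved here from the definition.
Coupling markets by drawing quantiles first and assigning roles afterwards is an
idea of~\cite{BGG20}, also used in~\cite{CLMZ24}, and our conversion of a buyer into
a seller is an instance of it. Bounding GFT by total surplus at a price is
linear-programming duality for the assignment game~\cite{SS71}.
Theorem~\ref{thm:middle}(b) follows from that bound by a standard leave-one-out
average and may well be folklore. What we contribute is the choice of intermediate
benchmark and the spare-seller argument for Theorem~\ref{thm:middle}(a).

\paragraph{Approximating gains from trade.}
Without recruitment, trade reduction forfeits at most the least valuable efficient
trade~\cite{McAfee92}, which may be the only one. Mechanisms that depend on the
priors can guarantee a constant fraction of the first best in bilateral
trade~\cite{DMSW22}, and the best such fraction is $1/2$~\cite{LQRW26}.
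See~\cite{BLWZ26,LQW26} for recent work on matching markets.

\paragraph{One-sided markets.}
The Bulow--Klemperer theorem itself has a short proof, due to
Kirkegaard~\cite{Kirkegaard06}, which also passes through an intermediate
benchmark. That argument concerns revenue and needs a regular distribution.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and recalls clearing prices.
Section~\ref{sec:upper} proves Theorems~\ref{thm:middle} and~\ref{thm:main}.

\section{Model and Preliminaries}\label{sec:prelim}

Each buyer wants one unit of a good and each seller owns one. A \emph{profile}
$(\bb,\bs)$ lists the values of $h\ge1$ buyers and the costs of $k\ge1$ sellers.
We write $b^{(1)}\ge\dots\ge b^{(h)}$ and $s^{(1)}\le\dots\le s^{(k)}$ for the sorted
lists, breaking ties by index, and set $b^{(0)}=s^{(k+1)}=+\infty$. The list $\bb$
without its $j$-th entry is $\bb_{-j}$, and likewise for $\bs_{-\ell}$. Matching a
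buyer of value $b$ with a seller of cost $s$ yields GFT $b-s$. We write
$z^+=\max(z,0)$.

\begin{definition}[Stochastic Dominance]
For cumulative distribution functions on $\R$, the relation $F_B\FSD F_S$ means
that $F_B(x)\le F_S(x)$ for every $x$.
\end{definition}

For $u\in(0,1)$ let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. If $u$ is uniform, then
$F^{-1}(u)$ has distribution $F$. If $F_B\FSD F_S$, then $F_S^{-1}(u)\le F_B^{-1}(u)$
for every $u$, since $F_B(x)\ge u$ implies $F_S(x)\ge u$.

\begin{definition}[First Best]
The \emph{efficient trade size} $r$ is the largest $i\le\min(h,k)$ with
$b^{(i)}\ge s^{(i)}$, or $0$ if there is none. The \emph{efficient matching}
consists of the pairs $(b^{(i)},s^{(i)})$ for $1\le i\le r$. Its GFT is
$\OPT(\bb,\bs)$.
\end{definition}

\begin{definition}[Seller Trade Reduction]
If $r=0$, then $\STR$ makes no trade. Otherwise it executes all $r$ pairs of the
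efficient matching if $b^{(r)}\ge s^{(r+1)}$, and the first $r-1$ pairs if not. Its
GFT is $\STR(\bb,\bs)$.
\end{definition}

With suitable payments, $\STR$ is truthful in dominant strategies, individually
rational, and weakly budget-balanced~\cite{BGG20}. Payments do not affect GFT and
play no role below. Both $\OPT(\bb,\bs)$ and $\STR(\bb,\bs)$ are non-negative, and
$\OPT(h,k)$ and $\STR(h,k)$ are their expectations under $F_B^h\times F_S^k$.

\begin{lemma}[Clearing Price]\label{lem:price}
Every profile has a price $p\in\R$ such that, in the efficient matching, matched
buyers have value at least $p$, matched sellers have cost at most $p$, unmatched
buyers have value at most $p$, and unmatched sellers have cost at least $p$.
\end{lemma}

\begin{proof}
Take $p=\min(b^{(r)},s^{(r+1)})$, which is finite since $k\ge 1$. The claims about
matched buyers and unmatched sellers are immediate. If $r\ge1$, then $s^{(r)}$ is at
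most both terms of the minimum. If $r<h$, then so is $b^{(r+1)}$, by the maximality
of $r$.
\end{proof}

\section{Upper Bound: Two Averaging Arguments}\label{sec:upper}

Subsections~\ref{subsec:switch} and~\ref{subsec:delete} prove the two parts of
Theorem~\ref{thm:middle}. Both start from a profile with $m+1$ buyers and $n+1$
sellers.

\subsection{Turning a Buyer into a Seller}\label{subsec:switch}

We need only one property of $\STR$.

\begin{lemma}[Spare Seller]\label{lem:spare}
Suppose that a profile contains $q\ge0$ disjoint buyer--seller pairs, each with
cost $\le p\le$ value, and one further seller with cost at most $p$. Then the GFT of
$\STR$ is at least the total GFT of these $q$ pairs.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. For $q\ge 1$ we have
$b^{(q)}\ge p\ge s^{(q+1)}\ge s^{(q)}$. Hence $r\ge q$, and if $r=q$ no trade is
canceled. So $\STR$ executes at least the first $q$ pairs of the efficient matching.
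These use the $q$ highest values and the $q$ lowest costs, and any further pair that
$\STR$ executes has non-negative GFT.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:middle}(a)]
Draw $u_1,\dots,u_{m+1}$ uniformly from $(0,1)$ and $\bs\sim F_S^{n+1}$, all
independently. Put $b_j=F_B^{-1}(u_j)$ and $c_j=F_S^{-1}(u_j)$, so that
$c_j\le b_j$ by dominance. For each fixed $j$, let
\[
  P_j=\bigl(\bb_{-j},\,(\bs,c_j)\bigr)
\]
be the profile in which buyer $j$ is replaced by a seller of cost $c_j$. Since
$\bb_{-j}$ does not involve $u_j$, this profile has distribution
$F_B^m\times F_S^{n+2}$.

Now fix the draws. Let $p$ be a clearing price of $(\bb,\bs)$. Let $g_j$ be the GFT
of buyer $j$'s pair in the efficient matching of $(\bb,\bs)$, with $g_j=0$ if she is
unmatched, so that $\sum_j g_j=\OPT(\bb,\bs)$. The pairs of this matching that do not
contain buyer $j$ are all present in $P_j$, and each has cost $\le p\le$ value.
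Moreover, $P_j$ has a further seller with cost at most $p$:
\begin{itemize}[topsep=3pt,itemsep=2pt]
\item if buyer $j$ is matched, take her former partner;
\item if buyer $j$ is unmatched, take the new seller, since $c_j\le b_j\le p$.
\end{itemize}
Lemma~\ref{lem:spare} gives $\STR(P_j)\ge\OPT(\bb,\bs)-g_j$. Summing over $j$,
\[
  \sum_{j=1}^{m+1}\STR(P_j)\;\ge\;m\cdot\OPT(\bb,\bs).
\]
Taking expectations yields $(m+1)\,\STR(m,n+2)\ge m\cdot\OPT(m+1,n+1)$.
\end{proof}

\subsection{Deleting a Buyer and a Seller}\label{subsec:delete}

\begin{proof}[Proof of Theorem~\ref{thm:middle}(b)]
Fix a profile $(\bb,\bs)$ with $m+1$ buyers and $n+1$ sellers, and let $p$ be a
clearing price for it. Write
\[
  W_B=\sum_{j=1}^{m+1}(b_j-p)^+,\qquad W_S=\sum_{\ell=1}^{n+1}(p-s_\ell)^+
\]
for the surplus of each side at this price. By Lemma~\ref{lem:price}, a matched pair
$(b,s)$ contributes $b-s$ to $W_B+W_S$ and an unmatched trader contributes nothing.
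Thus $W_B+W_S=\OPT(\bb,\bs)$.

Any buyer and seller satisfy $b-s\le(b-p)^++(p-s)^+$. Summing this over the efficient
matching of $(\bb_{-j},\bs_{-\ell})$ gives
\[
  \OPT(\bb_{-j},\bs_{-\ell})\;\le\;
  \sum_{j'\ne j}(b_{j'}-p)^++\sum_{\ell'\ne\ell}(p-s_{\ell'})^+ .
\]
Averaging over $j$ and $\ell$, and then using $n\le m$, we obtain
\[
  \frac{1}{(m+1)(n+1)}\sum_{j,\ell}\OPT(\bb_{-j},\bs_{-\ell})
  \;\le\;\frac{m}{m+1}\,W_B+\frac{n}{n+1}\,W_S
  \;\le\;\frac{m}{m+1}\,\OPT(\bb,\bs).
\]
When $(\bb,\bs)\sim F_B^{m+1}\times F_S^{n+1}$, each $(\bb_{-j},\bs_{-\ell})$ has
distribution $F_B^m\times F_S^n$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $F_B\FSD F_S$ and $m\ge n$, both parts of Theorem~\ref{thm:middle} apply:
\[
  \STR(m,n+2)\;\ge\;\frac{m}{m+1}\,\OPT(m+1,n+1)\;\ge\;\OPT(m,n).\qedhere
\]
\end{proof}

\end{document}
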